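# EXACT RECOVERY OF BLOCK-DIAGONAL STRUCTURE: THE OPTIMAL PROBABILITY IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering an ordered dataset amounts to locating the diagonal blocks of its affinity matrix. Block-diagonal structure learning (BDSL) does this by a swap search on a cut objective, but its optimality theorem concerns the expected objective, from which the noise has been removed. In this paper, we solve the noisy problem in the same Gaussian model. For an $N\times N$ matrix whose blocks are much longer than $\log N$, we give a formula, exact up to $o(1)$, for the best possible probability of recovering every boundary. The number of blocks, their relative sizes, their densities and the noise level are arbitrary. An algorithm that is given only a window length attains this probability in $O(N\log^4N)$ time, so it reads a vanishing fraction of the matrix. The condition on the block lengths cannot be weakened, and the running time is optimal up to logarithmic factors. Under a lower bound on the densities, we also determine the success probability of the BDSL search from every initialization. It is optimal when adjacent blocks have equal expected degrees, and otherwise it can tend to zero while the optimum tends to one.

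## 1 INTRODUCTION

Video frames, motion recordings and genomic loci come in a natural order, and their clusters are intervals. The affinity matrix of such data is block-diagonal up to noise. The BDSL paper (Anonymous, n.d.) therefore replaces spectral clustering with a direct search for the block boundaries. We study its model, with the independence of the entries made explicit. All intervals are sets of integers.

**Definition 1.1 (Noisy Block-Diagonal Model).** Let $K\ge2$ and $0=c_0<c_1<\dots<c_K=N$. The $k$-th block $\mathcal B_k=(c_{k-1},c_k]$ has size $n_k$ and density $\mu_k\ge0$, with $\mu_k+\mu_{k+1}>0$. We observe the symmetric matrix $\mathbf W$ given by

$$w_{ij}=M_{ij}+\sigma z_{ij},\qquad M_{ij}=\sum_{k=1}^K\mu_k\mathbf 1\{i,j\in\mathcal B_k\},\tag{1}$$

where the $z_{ij}$, $i\le j$, are independent standard normal variables.

Write $n=\min_kn_k$ and $\mu_*=\min_k\mu_k$. All parameters may depend on $N$, and our asymptotic results assume

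$$n/\log N\to\infty.\tag{2}$$

Theorem 3.1 of the BDSL paper shows that the expected objective for one cut is maximized at a true boundary. Its Corollary 3.1.2 concludes that a fixed point of the search is the true partition, again for the expected objective. Success with high probability on noisy data is asserted there without a proof or a condition on $\sigma$.

Several other works are close to this problem. The work Xing & Zhao (2024) uses a related split-and-refine search. The works Harchaoui & Cappé (2007) and Arlot et al. (2019) optimize an equivalent objective for kernel matrices by dynamic programming, in time quadratic in $N$. The closest statistical result we know is Brault et al. (2017). Allowing sub-Gaussian noise and an unknown background level, it proves that least squares finds $K$ and locates the boundaries within $o(N)$, when $K$, the signal and the block proportions are fixed. The work Wang et al. (2019) treats a Bernoulli model with a fixed number of blocks of linear size, and leaves growing $K$ for future work. Neither gives a recovery threshold.

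For scalar sequences, Hinkley (1970) described the error of a change-point estimate by a two-sided random walk, and Yao & Au (1989) treated finitely many changes. The work Lu et al. (2017) obtains product approximations for a growing number of changes, assuming polynomial spacing and jumps bounded above and below. We borrow the random-walk description from these works, and the coarse-then-fine sampling design from the last one. Locating a change with logarithmically many evaluations also appears in Kovács et al. (2020).

Let $\bar\Phi$ be the standard normal tail. For $1\le k<K$ and a positive vector $\mathbf H$, define

$$I_k=\frac{n_k\mu_k^2+n_{k+1}\mu_{k+1}^2}{\sigma^2},\quad J_k=\frac{(\mu_k+\mu_{k+1})^2}{\sigma^2(n_k^{-1}+n_{k+1}^{-1})},\quad \Lambda(\mathbf H)=2\sum_k\sum_{d\ge1}\frac{\bar\Phi(\sqrt{dH_k}/2)}{d}.\tag{3}$$

We make three contributions.

1) We extend the BDSL theorem to the observed objective. Under a lower bound on $\mu_*$, the true partition is the only fixed point of the search with probability $e^{-\Lambda(\mathbf J)}+o(1)$.

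2) We prove that no estimator succeeds with probability above $e^{-\Lambda(\mathbf I)}+o(1)$ throughout a small neighborhood of the true partition, even if it knows $K$, the densities and $\sigma$.

3) We attain this bound in near-linear time without that knowledge. Exact recovery is therefore possible if and only if $\sum_k\bar\Phi(\sqrt{I_k}/2)\to0$.

## 2 REVIEW OF BLOCK AVERAGE CUTS AND RANDOM WALKS

A partition is a vector $\mathbf t$ of cuts $0=t_0<t_1<\dots<t_K=N$. The non-uniform block average cut (NUBAcut) of BDSL maximizes

$$\Psi(\mathbf t)=\sum_{k=1}^Kf\big((t_{k-1},t_k]\big),\qquad f(A)=\frac1{|A|}\sum_{i,j\in A}w_{ij}.\tag{4}$$

A *swap* deletes one interior cut and inserts one at any free position. A partition is *stable* if no swap increases $\Psi$. The BDSL search repeatedly deletes a cut and reinserts it at the best position. For $\sigma>0$ ties have probability zero, so the search ends at a stable partition. Every global maximizer is also stable.

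Consider a random walk from zero with $\mathcal N(-H/2,H)$ steps. Let $p_D(H)$ be the probability that it is negative at times $1,\dots,D$, and let $p(H)=\lim_Dp_D(H)$. For a walk $X$ with continuous steps, the probability of staying negative forever is $\exp(-\sum_{d\ge1}\mathbb P(X_d\ge0)/d)$ (Sparre Andersen and Spitzer; see Feller, 1971, XII.7). Hence

$$\prod_kp(H_k)^2=e^{-\Lambda(\mathbf H)}.\tag{5}$$

Since $e^{x^2/2}\bar\Phi(x)$ decreases,

$$\bar\Phi(\sqrt{dH}/2)\le e^{-(d-1)H/8}\,\bar\Phi(\sqrt H/2).\tag{6}$$

We use two consequences, for vectors with at most $N$ entries.

**(F1)** If $\Lambda(\mathbf H)$ is bounded, then all $H_k$ exceed a fixed $\epsilon>0$, because $p(H)\to0$ as $H\to0$. The sums $\sum_k\bar\Phi(\sqrt{H_k}/2)$ and $\sum_ke^{-H_k/4}$ are then bounded too. By (6), $\Lambda(\mathbf H)\to0$ if and only if the first sum tends to zero.

**(F2)** If $H_k'/H_k=1+o(1/\log N)$ uniformly, then $e^{-\Lambda(\mathbf H')}=e^{-\Lambda(\mathbf H)}+o(1)$. Indeed, we may pass to a subsequence on which one of the two exponents is bounded. The terms of (3) with $dH_k\le32\log N$ then change by a factor $1+o(1)$, and the other terms sum to $o(1)$.

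## 3 BLOCK-DIAGONAL STRUCTURE LEARNING UNDER NOISE

### 3.1 Non-uniform Block Average Cut

Moving one sample across the $k$-th boundary lowers $\Psi$ by about $\mu_k+\mu_{k+1}$ on average, with variance about $4\sigma^2(n_k^{-1}+n_{k+1}^{-1})$. This is the origin of $J_k$. The following theorem shows that such local moves decide the outcome of the whole search.

**Theorem 3.1.** The stable partitions have the following properties.

1) Let $\sigma\ge0$ and $\gamma=18\sigma\sqrt{\log N}$, and suppose $n\mu_*>92\gamma$. With probability at least $1-2N^{-1/4}$, every stable $\mathbf t$ satisfies $|t_k-c_k|\le4\gamma/(\mu_k+\mu_{k+1})$ for all $1\le k<K$.

2) Under (2), $\mathbb P(\mathbf c\text{ is stable})\le e^{-\Lambda(\mathbf J)}+o(1)$.

3) Under (2) and

$$n\mu_*/(\sigma\sqrt{\log N})\to\infty,\tag{7}$$

we have $\mathbb P(\mathbf c\text{ is the only stable partition})=e^{-\Lambda(\mathbf J)}+o(1)$.

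*Proof.* See Appendix B. □

At $\sigma=0$ the conclusion of part 1 holds surely, and it is the conclusion of Corollary 3.1.2 of the BDSL paper.

**Corollary 3.1.1.** Under (2) and (7), the swap search from any initialization returns $\mathbf c$ with probability $e^{-\Lambda(\mathbf J)}+o(1)$. So does exhaustive maximization of $\Psi$. Condition (7) can be dropped if $\max_kn_k/n$ and $\max_k\mu_k/\mu_*$ are bounded.

*Proof.* Both outputs are stable, so parts 2 and 3 apply. For the last claim, part 2 suffices along subsequences where $\Lambda(\mathbf J)\to\infty$. Where $\Lambda(\mathbf J)$ is bounded, (F1) bounds $n\mu_*^2/\sigma^2$ away from zero, and (2) implies (7). □

### 3.2 The Limit for All Estimators

By Cauchy–Schwarz, $J_k\le I_k$, with equality exactly when $n_k\mu_k=n_{k+1}\mu_{k+1}$. The larger quantity limits every method. Let $\mathcal T_r$ be the set of partitions $\mathbf c'$ with $\max_k|c_k'-c_k|\le r$. Let $\mathbb P_{\mathbf c'}$ denote the model with boundaries $\mathbf c'$ and the same densities and noise level.

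**Theorem 3.2.** Assume (2), and let $r\to\infty$ arbitrarily slowly, with $r\le n/4$. Every estimator $\hat{\mathbf c}$, even one that knows $\mathcal T_r$, the densities and $\sigma$, satisfies

$$\min_{\mathbf c'\in\mathcal T_r}\mathbb P_{\mathbf c'}(\hat{\mathbf c}=\mathbf c')\le e^{-\Lambda(\mathbf I)}+o(1).$$

*Proof.* See Appendix C. □

### 3.3 An Optimal Near-Linear Algorithm

Sum the rows of $\mathbf W$ over any interval $U$. To the right of $U$, the expected sum is constant until the block containing the last index of $U$ ends, and it is zero afterwards. A boundary can therefore be bracketed by bisection, however many blocks there are.

Fix a window length $L$ and put $m=\lfloor N/L\rfloor$. The *cells* are $Q_q=((q-1)L,qL]$ for $1\le q\le m$. The *anchors* are the intervals $(j2^hL,(j+1)2^hL]\subseteq(0,mL]$ with integers $j,h\ge0$. For an anchor $U$, a cell $Q$ disjoint from it, and trial densities $\boldsymbol\nu$, define

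$$Y(U,Q)=\frac{\sum_{i\in U,j\in Q}w_{ij}}{\sqrt{|U|L}},\qquad \ell(\mathbf t,\boldsymbol\nu)=\sum_k\ \sum_{t_{k-1}<i\le j\le t_k}\Big(\nu_kw_{ij}-\frac{\nu_k^2}2\Big).$$

Up to an additive constant, $\ell/\sigma^2$ is the log-likelihood.

**Algorithm 1** Bisect and Refine.

**Input:** access to the entries of $\mathbf W$, and $L$.

1. Let $\hat\sigma$ be the median of $|w_{i,i+1}-w_{i,i+2}|$, $i\le N-2$. Put $\tau=3\hat\sigma\sqrt{\log N}$.
2. For each anchor $U$ that has a cell $Q$ immediately to its right, test whether $Y(U,Q)>3\tau$ and $Y(U,Q_m)\le\tau$. If so, bisect between $Q$ and $Q_m$ to find $q$ with $Y(U,Q_q)>\tau\ge Y(U,Q_{q+1})$, and record $qL$. Run the mirror-image search to the left of each anchor.
3. Discard each recorded $x$ for which $x-L$ was also recorded. The remaining distinct values, with $0$ and $N$, form a partition $\tilde{\mathbf c}$. If one of its segments is shorter than $10L$, output it and stop.
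4. Let $\nu_k$ be the average of $w_{ij}$ over $E_k=(\tilde c_{k-1}+3L,\tilde c_{k-1}+4L]\times(\tilde c_{k-1}+4L,\tilde c_k-3L]$.
5. Maximize $\ell(\mathbf t,\boldsymbol\nu)$ subject to $|t_k-\tilde c_k|\le L$ by dynamic programming.

**Output:** the maximizer $\hat{\mathbf c}$.

**Theorem 3.3.** Algorithm 1 takes $O(NL\log^2N)$ entry accesses and arithmetic operations. If $L/\log N\to\infty$ and $L/n\to0$, then

$$\mathbb P(\hat{\mathbf c}=\mathbf c)\ge e^{-\Lambda(\mathbf I)}-o(1).$$

*Proof.* See Appendix D. □

The event $\hat{\mathbf c}=\mathbf c$ includes finding $K$. Condition (7) is not needed, and some densities may vanish. Under (2) there is always an admissible $L\le\log^2N$, which gives time $O(N\log^4N)$. The single choice $L=\lceil\log N\log\log N\rceil$ serves all models with $n\ge\log^2N$. By comparison, the $O(KN)$ cost stated for BDSL is that of one sweep, after all $N^2$ entries have been summed.

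Theorems 3.2 and 3.3, together with (F1) and (F2), give the main conclusion.

**Corollary 3.3.1.** Assume (2), and let $r\to\infty$ with $r=o(n/\log N)$. Then

$$\sup_{\hat{\mathbf c}}\min_{\mathbf c'\in\mathcal T_r}\mathbb P_{\mathbf c'}(\hat{\mathbf c}=\mathbf c')=\exp\Big(-2\sum_{k=1}^{K-1}\sum_{d\ge1}\frac{\bar\Phi(\sqrt{dI_k}/2)}{d}\Big)+o(1),$$

and Algorithm 1 attains this value. It tends to one if and only if $\sum_k\bar\Phi(\sqrt{I_k}/2)\to0$.

The size condition and the running time leave little room for improvement.

**Proposition 3.4.** In each case below there is a family of models on which $e^{-\Lambda(\mathbf I)}$ is a positive constant, while the worst-case success probability of every permitted estimator tends to zero.

1) The models have $n=\lceil a\log N\rceil$, for any fixed $a>0$, and all estimators are permitted.

2) The models have $n\ge N/3$, and the estimator reads $o(N)$ entries, possibly adaptively.

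*Proof.* See Appendix E. □

## 4 EXAMPLES

The following statements are evaluations of (3), not simulations. The first two assume (2) and $K\to\infty$.

1) *Equal blocks.* Let all sizes be $n$ and all densities $\mu$, with $n\mu^2/\sigma^2=4\log K-2\log\log K+x$ for fixed $x$. The normal tail asymptotics show that the optimal probability tends to $\exp(-e^{-x/4}/\sqrt\pi)$. The threshold involves $\log K$ rather than $\log N$, and the swap search attains it.

2) *Unequal blocks.* Let the densities be equal and the sizes alternate between $n$ and $\rho n$, for fixed $\rho>1$. Then $J_k/I_k=4\rho/(1+\rho)^2$. Suppose $I_k/\log K$ has a limit strictly between $8$ and $2(1+\rho)^2/\rho$. Algorithm 1 then succeeds with probability tending to one, while even exhaustive maximization of NUBAcut succeeds with probability tending to zero.

3) *The BDSL synthetic graph.* For sizes $(100,200,450,250)$ and densities $(0.01,0.9,0.05,0.2)$, the ratios $J_k/I_k$ are about $0.34$, $0.77$ and $0.90$. At the first boundary, NUBAcut uses about a third of the available signal-to-noise ratio.

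## 5 CONCLUSIONS

We determined the optimal probability of recovering a noisy block-diagonal structure, attained it in near-linear time, and found the corresponding probability for the NUBAcut search. The results cover uniform and non-uniform densities, with independent Gaussian noise and a zero background. We have not bounded the number of sweeps of the swap search or analyzed the second BDSL objective, UBAcut, although Theorem 3.2 limits it as well. Dependent noise, which arises in learned self-representations, remains open.

## REFERENCES

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review, n.d.

S. Arlot, A. Celisse, and Z. Harchaoui. A kernel multiple change-point algorithm via model selection. *Journal of Machine Learning Research*, 20, 2019.

V. Brault, M. Delattre, E. Lebarbier, T. Mary-Huard, and C. Lévy-Leduc. Estimating the number of block boundaries from diagonal blockwise matrices without penalization. *Scandinavian Journal of Statistics*, 44, 2017. arXiv:1506.03198.

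W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

Z. Harchaoui and O. Cappé. Retrospective multiple change-point estimation with kernels. In *IEEE Workshop on Statistical Signal Processing*, 2007.

D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57:1–17, 1970.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

S. Kovács, H. Li, L. Haubner, A. Munk, and P. Bühlmann. Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194, 2020.

Z. Lu, M. Banerjee, and G. Michailidis. Intelligent sampling and inference for multiple change points in extremely long data sequences. arXiv:1710.07420, 2017.

Y. X. R. Wang, P. Sarkar, O. Ursu, A. Kundaje, and P. J. Bickel. Network modelling of topological domains using Hi-C data. *Annals of Applied Statistics*, 13, 2019. arXiv:1707.09587.

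Z. Xing and W. Zhao. Block-diagonal guided DBSCAN clustering. arXiv:2404.01341, 2024.

Y.-C. Yao and S. T. Au. Least-squares estimation of a step function. *Sankhyā A*, 51:370–381, 1989.

## APPENDIX

Except in part 1 of Theorem 3.1, we scale to $\sigma=1$ and take $N$ large. The letters $C$ and $\kappa$ denote positive constants, which may depend on quantities declared fixed. Pairs of indices are unordered, and $z$ is the vector $(z_{ij})_{i\le j}$.

### A Comparison with Independent Random Walks

Fix $L$ with $\log N=o(L)$ and $L=o(n)$. Give each boundary weights $a_k,a_k'\ge0$, and put $H_k=n_ka_k^2+n_{k+1}a_k'^2>0$. For a *depth* $1\le D\le2L$, define the cores $\mathcal C_k=(c_{k-1}+D,c_k-D]$. For $i\in(c_k-D,c_k+D]$, put

$$\xi_i=\rho_k\Big(a_k\sum_{j\in\mathcal C_k}z_{ij}-a_k'\sum_{j\in\mathcal C_{k+1}}z_{ij}\Big),$$

where $\rho_k=1+O(D/n)$ makes the variance exactly $H_k$. Each pair used here has exactly one index outside the cores. Hence all the $\xi_i$, over all boundaries, are independent.

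For $1\le|d|\le D$, let $R$ be $(c_k,c_k+d]$ if $d>0$ and $(c_k+d,c_k]$ if $d<0$. Define

$$X_k(d)=\operatorname{sgn}(d)\sum_{i\in R}\xi_i-\frac{|d|H_k}2=\langle v,z\rangle-\frac s2,\qquad s=\|v\|^2=|d|H_k.$$

These variables form $2(K-1)$ independent walks of the kind in Section 2. We say that $G$ *tracks* $X_k(d)$ at depth $D$ if

$$G=X_k(d)+b+\langle y,z\rangle+\sum_{j=1}^2\langle g_j,z\rangle\langle h_j,z\rangle,$$

with deterministic coefficients that satisfy

$$|b|\le\frac{CsD}n,\quad\|y\|^2+|\langle y,v\rangle|\le\frac{CsD}L,\quad g_j\perp v,\quad\|g_j\|^2\le\frac{CD}L,\quad\|h_j\|\le C.$$

We call $G$ *linear* if $g_1=g_2=0$.

Since $K$ may be nearly as large as $N/\log N$, an error of $o(1)$ per boundary is not enough. The next lemma gives a relative error.

**Lemma A.1.** Let $G$ track $X=X_k(d)$ at depth $D$.

1) $\mathbb P(G\ge0)\le Ce^{-\kappa s}$.

2) Let $D$ be fixed. If $G$ is linear, or if $s$ exceeds a fixed $\epsilon>0$, then

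$$\mathbb P\big(\mathbf 1\{G\ge0\}\ne\mathbf 1\{X\ge0\}\big)\le C\sqrt{\frac{\log N}L}\;\bar\Phi(\sqrt s/2)+CN^{-2}.$$

*Proof.* 1) We have $|b|\le s/4$. So $G\ge0$ requires that $\langle v+y,z\rangle\ge s/8$ or that one of the two products is at least $s/16$. The first variable has variance at most $Cs$, and each factor of a product has bounded variance. Gaussian tail bounds finish the proof.

2) If $s>(2/\kappa)\log N$, apply part 1 to both $G$ and $X$. Otherwise $s/L=o(1)$. Let $V$ be the polynomial $G-X$ evaluated at $z+v/2$. Since $g_j\perp v$,

$$V=b+\tfrac12\langle y,v\rangle+\langle y,z\rangle+\sum_j\langle g_j,z\rangle\big(\langle h_j,z\rangle+\tfrac12\langle h_j,v\rangle\big).$$

The products, when present, have $L^2$ norm at most $C(1+\sqrt s)/\sqrt L$. In both cases of the lemma, therefore, $\delta:=\|V\|_{L^2}\le C\sqrt{s/L}=o(1)$.

The two indicators can differ only if $|X|\le|G-X|$. Put $\zeta=\langle v,z\rangle/\sqrt s$. Shifting the Gaussian measure by $v/2$ bounds the probability by

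$$e^{-s/8}\,\mathbb E\big[e^{-\sqrt s\zeta/2}\mathbf 1\{\sqrt s|\zeta|\le|V|\}\big]\le e^{-s/8}\,\mathbb E\big[e^{|V|/2}\mathbf 1\{\sqrt s|\zeta|\le|V|\}\big].\tag{8}$$

Expand $V=V_0+V_1\zeta+V_2(\zeta^2-1)$, where the $V_j$ are polynomials in the component of $z$ orthogonal to $v$. Orthogonality gives $\|V_j\|_{L^2}\le\delta$. The variable $S=|V_0|+|V_1|+|V_2|$ is independent of $\zeta$.

On $|\zeta|\le1$ we have $|V|\le S$. Integrating over $\zeta$ bounds this part of the last expectation by $\mathbb E[Se^{S/2}]/\sqrt s$. On $|\zeta|>1$ the indicator is at most $|V|/\sqrt s$, so that part is at most $\mathbb E[|V|e^{|V|/2}]/\sqrt s$.

Every nonzero Gaussian polynomial $P$ of degree at most two satisfies $\mathbb E\exp(\kappa|P|/\|P\|_{L^2})\le C$ with absolute constants (Janson, 1997, Chapter 6). Both parts are thus at most $C\delta/\sqrt s$, and (8) is at most $Ce^{-s/8}/\sqrt L$. Finally, $e^{-s/8}\le C(1+\sqrt s)\bar\Phi(\sqrt s/2)$. □

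**Lemma A.2.**

1) Let $\Lambda(\mathbf H)$ be bounded. For each $k$ and $1\le|d|\le2L$, take at most $Cd^2$ statistics, each tracking $X_k(d)$ at every depth in $[|d|,2L]$. With probability at least $e^{-\Lambda(\mathbf H)}-o(1)$, all of them are negative.

2) For each fixed $\eta>0$ there is a depth $D$, depending only on $\eta$, with the following property. Let $\mathcal K$ be any set of boundaries. For $k\in\mathcal K$ and $1\le|d|\le D$, let $G_k(d)$ be linear and track $X_k(d)$ at depth $D$. Then, uniformly in $\mathcal K$ and $\mathbf H$,

$$\mathbb P\big(\text{all }G_k(d)\le0\big)\le\prod_{k\in\mathcal K}p(H_k)^2+\eta+o(1).$$

*Proof.* Write $q_k=\bar\Phi(\sqrt{H_k}/2)$.

1) Fix a large $D$. By Lemma A.1(1) and (F1), the probability that a statistic with $|d|>D$ is nonnegative is at most

$$C\sum_k\sum_{d>D}d^2e^{-\kappa dH_k}\le C\Big(\sum_ke^{-H_k/4}\Big)\sum_{d>D}d^2e^{-(\kappa d-1/4)\epsilon}.$$

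This tends to zero as $D\to\infty$, uniformly in $N$. A bounded number of statistics remain at each boundary. By Lemma A.1(2), they all have the signs of their walks, except with probability $o(1)\sum_kq_k+O(K/N^2)=o(1)$. The walks are all negative with probability $\prod_kp_D(H_k)^2\ge e^{-\Lambda(\mathbf H)}$. Let $N\to\infty$ and then $D\to\infty$.

2) We first show that

$$\omega_D:=\sup_{H>0}\frac{p_D(H)-p(H)}{\bar\Phi(\sqrt H/2)}\to0\qquad(D\to\infty).$$

For $H\ge\epsilon$, a union bound and (6) bound the ratio by $\sum_{d>D}e^{-(d-1)\epsilon/8}$. For $H\le\epsilon$, it is at most $p_D(\epsilon)/\bar\Phi(\sqrt\epsilon/2)$, since $p_D$ is increasing. Letting $D\to\infty$ and then $\epsilon\to0$ proves the claim.

Choose $T$ with $e^{-T}\le\eta$, and then $D$ with $2T\omega_D\le\eta$. If $\sum_{\mathcal K}q_k\le T$, Lemma A.1(2) bounds the probability by

$$\prod_{\mathcal K}p_D(H_k)^2+o(1)\le\prod_{\mathcal K}p(H_k)^2+2T\omega_D+o(1).$$

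Otherwise, keep a subset of $\mathcal K$ on which $\sum q_k\in(T,T+1]$. The same lemma bounds the probability by $\prod(1-q_k)+o(1)\le e^{-T}+o(1)$, the product being over this subset. □

We now check that the two objectives produce tracking statistics. Write $d_j=t_j-c_j$.

**Lemma A.3.** Suppose $d_k\ne0$ and $|d_{k-1}|,|d_k|,|d_{k+1}|\le D\le2L$. Let $\mathbf t'$ be $\mathbf t$ with $t_k$ replaced by $c_k$. The following statistics track $X_k(d_k)$ at depth $D$.

1) Put $\lambda_k=J_k/(2\mu_k+2\mu_{k+1})$ and $(a_k,a_k')=(2\lambda_k/n_k,\,2\lambda_k/n_{k+1})$, so that $H_k=J_k$. Suppose $|d_j|(\mu_j+\mu_{j+1})\le n\mu_*$ for the interior indices $j=k\pm1$. The statistic is $\lambda_k(\Psi(\mathbf t)-\Psi(\mathbf t'))$, and it is linear.

2) Put $(a_k,a_k')=(\mu_k,\mu_{k+1})$, so that $H_k=I_k$. The statistic is $\ell(\mathbf t,\boldsymbol\mu)-\ell(\mathbf t',\boldsymbol\mu)$, and it is linear.

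3) Use the weights of part 2. For $j=k,k+1$, let $\nu_j$ be the average of $\mathbf W$ over a deterministic set of at least $Ln_j/2$ pairs with both indices in $(c_{j-1}+2L,c_j-2L]$. The statistic is $\ell(\mathbf t,\boldsymbol\nu)-\ell(\mathbf t',\boldsymbol\nu)$.

*Proof.* By reflection, assume $d=d_k>0$. Put $A=(t_{k-1},c_k]$, $R=(c_k,t_k]$ and $B=(t_k,t_{k+1}]$. Then $\mathbf t$ has segments $A\cup R$ and $B$, while $\mathbf t'$ has $A$ and $R\cup B$. The sets $A$ and $B$ consist of $\mathcal C_k$ and $\mathcal C_{k+1}$, respectively, and $O(D)$ further indices.

1) Let $\Sigma(A)=\sum_{i,j\in A}M_{ij}$. The part of $A$ in the preceding block, if there is one, contributes at most $d_{k-1}^2\mu_{k-1}\le Dn\mu_k$. Thus $\Sigma(A)=|A|^2\mu_k(1+O(D/n))$, and likewise $\Sigma(B)=|B|^2\mu_{k+1}(1+O(D/n))$. Also,

$$\Sigma(A\cup R)=\Sigma(A)+d^2\mu_{k+1},\qquad\Sigma(R\cup B)=\Sigma(B)+2d|B|\mu_{k+1}(1+O(D/n)).$$

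Dividing by the lengths gives $\mathbb E[\Psi(\mathbf t)-\Psi(\mathbf t')]=-d(\mu_k+\mu_{k+1})(1+O(D/n))$. After multiplication by $\lambda_k$, this is $-s/2+O(sD/n)$.

In $\lambda_k(f(A\cup R)-f(A))$, the coefficient of $z_{ij}$ is $a_k(1+O(D/n))$ on $R\times A$. It is $O(a_k)$ on $R\times R$ and $O(a_kd/n_k)$ on $A\times A$. The same holds for $B$, with $-a_k'$ in place of $a_k$. So the coefficients agree with those of $v$, up to a factor $1+O(D/n)$, on $R\times(\mathcal C_k\cup\mathcal C_{k+1})$. Elsewhere $v$ vanishes, and their squares sum to $O(dD(a_k^2+a_k'^2))=O(sD/n)$. This gives the bounds on $y$.

2) Let $P_k$ be the set of pairs in $A\cup R$ that meet $R$, and $P_{k+1}$ the set of pairs in $R\cup B$ that meet $R$. The statistic equals

$$\sum_{P_k}(\mu_kw_{ij}-\mu_k^2/2)-\sum_{P_{k+1}}(\mu_{k+1}w_{ij}-\mu_{k+1}^2/2).$$

A pair in $R\times\mathcal C_k$ contributes $\mu_kz_{ij}-\mu_k^2/2$. A pair in $R\times\mathcal C_{k+1}$ contributes $-\mu_{k+1}z_{ij}-\mu_{k+1}^2/2$. The other $O(dD)$ pairs have $M_{ij}\in\{0,\mu_{k+1}\}$, so they add $O(sD/n)$ to the mean and to the variance. The required bounds follow.

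3) Replacing $\mu_j$ by $\nu_j$ changes the sum over $P_j$ by $x_j(u_j-x_j/2)$, where

$$x_j=|P_j|^{1/2}(\nu_j-\mu_j),\qquad u_j=|P_j|^{-1/2}\sum_{\{i,i'\}\in P_j}(w_{ii'}-\mu_j).$$

Since $|P_j|=O(dn_j)$, the variable $x_j$ is a linear form in $z$ of variance $O(D/L)$. Its support is disjoint from that of $v$. The variable $u_j$ has variance one, and $(\mathbb Eu_j)^2\le\sum_{P_j}(M_{ii'}-\mu_j)^2=O(s)$. We absorb $x_j\mathbb Eu_j$ into $\langle y,z\rangle$. The remainder $x_j(u_j-\mathbb Eu_j-x_j/2)$ is a permitted product. □

### B Proof of Theorem 3.1

**Part 1.** Let $F=\mathbb Ef$. Each $f(A)$ has variance at most $2\sigma^2$. With probability at least $1-2N^{-1/4}$, all intervals satisfy $|f(A)-F(A)|\le\gamma/6$. We work on this event and let $\mathbf t$ be stable. A swap replaces at most three segments by at most three others. Hence no swap of $\mathbf t$ raises the sum of the $F$-values by more than $\gamma$. Gains and costs below refer to this sum.

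Put $\theta_i=\sqrt{\mu_k}\,e_k$ for $i\in\mathcal B_k$, with orthonormal $e_k$, and let $\bar\theta_A$ be the average over $A$. Then $F(A)=|A|\|\bar\theta_A\|^2$. For disjoint $P$ and $Q$,

$$F(P)+F(Q)-F(P\cup Q)=\frac{|P||Q|}{|P|+|Q|}\|\bar\theta_P-\bar\theta_Q\|^2.\tag{9}$$

*Step 1: a cut inside a block.* This step quantifies the convexity behind the BDSL theorem. Let a cut $x$ satisfy $c<x<c'$, where $(c,c']$ is a block of size $m$ with vector $\theta$. Put $u=x-c$ and $u'=c'-x$. Let $a<x<b$ be the neighboring cuts. Put $A=(a,c]$ and $B=(c',b]$, which are empty if $a\ge c$ or $b\le c'$, respectively. Define

$$\alpha(y)=\frac{|A|y}{|A|+y}\|\bar\theta_A-\theta\|^2,\qquad\beta(y)=\frac{|B|y}{|B|+y}\|\bar\theta_B-\theta\|^2,$$

with value zero for an empty set. By (9), placing the cut at $c+y$ gives a constant minus $\alpha(y)+\beta(m-y)$. Moving it to $c$ or to $c'$ shows that

$$\alpha(u)+\beta(u')\le\gamma+\min\{\beta(m),\alpha(m)\}.\tag{10}$$

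If $A$ is empty, the move to $c$ is unavailable, but the corresponding inequality holds because $\beta$ is nondecreasing. The same applies to $B$.

Bound the minimum in (10) by $\frac um\alpha(m)+\frac{u'}m\beta(m)$. Since $\frac um\alpha(m)=\alpha(u)\frac{|A|+u}{|A|+m}$, and similarly for $\beta$, we get

$$\frac{u'}{|A|+m}\,\alpha(u)+\frac u{|B|+m}\,\beta(u')\le\gamma.\tag{11}$$

By (11), $\beta(m)-\beta(u')=\beta(u')\frac{u|B|}{u'(|B|+m)}\le\gamma|B|/u'$. Then (10) gives

$$\alpha(u)\le\gamma(1+|B|/u').\tag{12}$$

*Step 2: every boundary has its own cut.* Assign each of $t_0,\dots,t_K$ to the nearest of $c_0,\dots,c_K$, breaking ties to the left. Suppose this monotone map is not a bijection. Then two consecutive cuts $a<x$ share a boundary $c$. After a reflection if necessary, $x-c\ge|a-c|$. Step 1 applies to $x$, with $|A|\le u\le u'$.

By (11), $\alpha(u)\le3\gamma$. Since $|A|\le u$, we have $\alpha(m)\le2\alpha(u)$, so (10) gives $\beta(u')\le4\gamma$. For $P=(a,x]$ and $Q=(x,b]$, the definitions give

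$$|P|\,\|\bar\theta_P-\theta\|^2\le\alpha(u),\qquad\|\bar\theta_Q-\theta\|^2\le\beta(u')/u',\qquad|P|\le2u'.$$

By (9), deleting $x$ costs at most $|P|\|\bar\theta_P-\bar\theta_Q\|^2\le2\alpha(u)+4\beta(u')\le22\gamma$.

Some interior boundary $c_k$ has no assigned cut, so all cuts are at distance at least $n/2$ from it. After deleting $x$, insert $c_k$. This splits a segment into parts $P'$ and $Q'$ with orthogonal averages. By (9), the gain is a convex combination of $F(P')$ and $F(Q')$. Each part has length at least $n/2$ and consists of whole blocks and at most one partial block. Pieces of length at least $n/2$ therefore cover at least half of it, so its $F$-value is at least $n\mu_*/4$. The swap gains at least $n\mu_*/4-22\gamma>\gamma$, a contradiction. Thus each $t_k$ is assigned to $c_k$.

*Step 3: localization.* Take $k$ with the largest $|d_k|$, and assume by reflection that $u=d_k>0$. In Step 1 we have $|A|\ge n/2$ and $|B|\le u\le u'$. So (12) gives $\mu_*\min\{|A|,u\}/2\le\alpha(u)\le2\gamma$. As $4\gamma/\mu_*<n/23$, all displacements are below $n/23$.

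Now take any $k$ with, say, $u=d_k>0$. Again $|B|\le u'$, so $\alpha(u)\le2\gamma$. Also $|A|/(|A|+u)\ge22/23$, and at least $23/24$ of $A$ lies in $\mathcal B_k$. Hence $\alpha(u)\ge u(\mu_k+\mu_{k+1})/2$, which proves part 1.

**Part 2.** Take $L=\lceil\sqrt{n\log N}\rceil$. If $\mathbf c$ is stable, no displacement of a single cut increases $\Psi$. Apply Lemma A.3(1) with $d_{k\pm1}=0$, followed by Lemma A.2(2) and (5). Then let $\eta\to0$.

**Part 3.** The upper bound is part 2. For the lower bound we may pass to a subsequence on which $\Lambda(\mathbf J)$ is bounded. By (2) and (7), we can choose $L=o(n)$ with $\log N+\gamma/\mu_*=o(L)$.

Take all statistics of Lemma A.3(1) with $|d_{k\pm1}|\le|d_k|\le2L$. There are at most $(2|d_k|+1)^2$ for each $k$ and $d_k$. By Lemma A.2(1), with probability at least $e^{-\Lambda(\mathbf J)}-o(1)$ they are all negative and the conclusion of part 1 holds.

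On this event, suppose $\mathbf t\ne\mathbf c$ is stable, and take $k$ with the largest $|d_k|$. Part 1 places its statistic in our family. Moving $t_k$ to $c_k$ therefore increases $\Psi$, a contradiction. A stable partition exists, so it is $\mathbf c$. □

### C Proof of Theorem 3.2

Fix $\eta>0$, take $D$ from Lemma A.2(2), and fix an integer $r_0>D$. For large $N$ we have $\mathcal T_{r_0}\subseteq\mathcal T_r$. The worst-case success probability is at most the average over a uniform $\mathbf c'\in\mathcal T_{r_0}$. This average is largest for the estimator that maximizes $\ell(\cdot,\boldsymbol\mu)$ over $\mathcal T_{r_0}$.

Given $\mathbf c'$, let $\mathcal K=\{1\le k<K:|c_k'-c_k|\le r_0-D\}$. Success requires that moving any $c_k'$ with $k\in\mathcal K$ by at most $D$ does not increase $\ell$. Apply Lemmas A.3(2) and A.2(2) under $\mathbb P_{\mathbf c'}$. The values of $I_k$ in that model differ from the original ones by factors $1+O(r_0/n)$. By (F2), the success probability is at most

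$$\prod_{k\in\mathcal K}p(I_k)^2+\eta+o(1),$$

uniformly in $\mathbf c'$.

Each $k$ belongs to $\mathcal K$ independently with probability $\pi_0=1-2D/(2r_0+1)$. The average of the product is thus $\phi(\pi_0)$, where

$$\phi(x)=\prod_k\big(1-x(1-p(I_k)^2)\big).$$

The quantity $-x\phi'(x)$ is the probability that exactly one of a family of independent events occurs, so it is at most one. Hence $\phi(\pi_0)\le\phi(1)+\log(1/\pi_0)$, and $\phi(1)=e^{-\Lambda(\mathbf I)}$. Let $N\to\infty$, then $r_0\to\infty$, then $\eta\to0$. □

### D Proof of Theorem 3.3

*Running time.* One value $Y(U,Q)$ costs $O(|U|L)$, and each anchor needs $O(\log N)$ values. The anchor lengths sum to $O(N\log N)$, so step 2 costs $O(NL\log^2N)$. This dominates steps 1, 3 and 4.

In step 5, the pairs inside $(\tilde c_{k-1}+L,\tilde c_k-L]$ contribute a constant and are not read. Running sums over the other pairs tabulate the $k$-th term of $\ell$, for all $O(L^2)$ choices of its endpoints, in time $O(L(\tilde c_k-\tilde c_{k-1}))$. There are at most $N/(10L)$ terms, so tabulation and dynamic programming cost $O(NL)$.

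For correctness we may assume that $\Lambda(\mathbf I)$ is bounded. By (F1), all $I_k\ge\epsilon$.

*The threshold.* The differences in step 1 are independent, and all but $K=o(N)$ of them are $\mathcal N(0,2)$. The median of $|\mathcal N(0,2)|$ is about $0.954$, so $\hat\sigma\in[0.9,1]$ with probability $1-o(1)$. There are at most $N^2$ statistics $Y$, each of variance one. With probability $1-o(1)$, therefore, all of them satisfy

$$|Y-\mathbb EY|\le2.7\sqrt{\log N}\le\tau\le3\sqrt{\log N}.\tag{13}$$

We work on this event.

*Every recorded value is near a boundary.* Consider a rightward search, and let $\mathcal B_k$ contain the last index of $U$. For each cell $Q$ to the right of $U$,

$$\mathbb EY(U,Q)=h\,\frac{|Q\cap\mathcal B_k|}L,\qquad h=\mu_k|U\cap\mathcal B_k|\sqrt{L/|U|}.$$

If the test passes, then $h>2\tau$. By (13), cells inside $\mathcal B_k$ have $Y>\tau$, and cells disjoint from it have $Y\le\tau$. So $Q_q$ meets $\mathcal B_k$, and $Q_{q+1}$ is not contained in it. This gives $k<K$ and $|qL-c_k|<L$. Leftward searches are symmetric.

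*Every boundary is found.* Each interior boundary adjoins a block $\mathcal B_j$ with $n_j\mu_j^2\ge\epsilon/2$. The middle half of that block contains an anchor of length between $n_j/8$ and $n_j/4$. Both adjacent cells lie in $\mathcal B_j$, and $h\ge\sqrt{\epsilon L/16}>4\tau$. The extreme cell in the direction of the boundary lies outside $\mathcal B_j$. So the test passes, and the boundary is recorded.

Each boundary thus yields one multiple of $L$, or two consecutive multiples. Values from different boundaries differ by more than $n-2L$. After step 3, $\tilde{\mathbf c}$ has $K$ segments and $|\tilde c_k-c_k|<L$, and the algorithm does not stop early. Moreover, each $\tilde c_k$ lies in a deterministic set of at most two values.

*Refinement.* There are at most eight possibilities for $(E_k,E_{k+1})$, and each satisfies the hypothesis of Lemma A.3(3). Take the statistics of that lemma for all these possibilities and all $|d_{k\pm1}|\le|d_k|\le2L$. This family is deterministic, so no independence between the stages is needed. By Lemma A.2(1), with probability at least $e^{-\Lambda(\mathbf I)}-o(1)$ all its members are negative and (13) holds.

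On this event, $\mathbf c$ is feasible in step 5, and every feasible $\mathbf t$ has $\max_k|d_k|<2L$. If $\mathbf t\ne\mathbf c$, resetting a cut with the largest $|d_k|$ to $c_k$ preserves feasibility and strictly increases $\ell(\cdot,\boldsymbol\nu)$. Hence $\hat{\mathbf c}=\mathbf c$. □

### E Proof of Proposition 3.4

1) Take $K=3$, $\mu_1=\mu_3=0$, $n_2=\lceil a\log N\rceil$ and $\mu_2^2=1/(an_2)$. Then $I_1=I_2=1/a$. Place the middle block uniformly on one of $N^{1-o(1)}$ disjoint intervals in the middle third of $(0,N]$. The Bayes estimator selects the interval with the largest standardized upper-triangular sum. These sums are independent with variance one, and the correct one has mean $(1+o(1))\sqrt{(\log N)/2}$. The others are centered, and their maximum is $(1+o(1))\sqrt{2\log N}$ in probability. So the Bayes success probability tends to zero.

2) Take $K=2$, $\mu_1=\mu_2=N^{-1/2}$ and $c_1\in[N/3,2N/3]$. Then $I_1=1$. Let $\mathbb P_0$ be the law of pure noise. Each new entry read adds at most $1/(2N)$ to the Kullback–Leibler divergence between the transcripts under $\mathbb P_0$ and $\mathbb P_{\mathbf c}$. By Pinsker's inequality, $\mathbb P_{\mathbf c}(\hat{\mathbf c}=\mathbf c)\le\mathbb P_0(\hat{\mathbf c}=\mathbf c)+o(1)$. The first term on the right is $O(1/N)$ for some admissible $c_1$. □
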